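# On the Optimality of Symmetric Scheduling in Remote Estimation with Affine Coding and No Side Channel

Claude

*Autonomous unpublished manuscript*

*Abstract*—A sensor observes an i.i.d. source and either stays silent or transmits over one of several channels, using an affine code for each component. Gao, Akyol, and Başar showed that the symmetric threshold-in-threshold policy can be suboptimal in this problem, and added a side channel. We ask when that policy is globally optimal without one. For prescribed channel usage rates, it is optimal if and only if an explicit tridiagonal quadratic form is positive semidefinite. This holds for isotropic Gaussian sources in every dimension, for a class of light-tailed scalar sources, and for Laplace sources whose silence rate is at least $1-e^{-1/2}$. For one noisy and one perfect channel, the critical signal-to-noise ratio (SNR) has a closed form. For these two channels and a Gaussian source, we also treat communication costs and hard budgets. At any fixed SNR and fixed positive rates, the symmetric policy is optimal under costs once the dimension is large, and it is then asymptotically optimal under budgets. We also find the sharp high-dimensional boundary in the costs at which this optimality is lost.

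## I. INTRODUCTION

A sensor with little energy should save its transmissions for the observations that the receiver would estimate worst. This principle leads to symmetric threshold policies: small observations are withheld, moderate ones go through a cheap noisy channel, and large ones go through an expensive reliable channel. Such policies are easy to design and to implement, so it is useful to know when nothing does better.

For one perfect channel the answer is known. Imer and Başar [3] optimized threshold policies under a transmission budget. Lipsa and Martins [4] proved their global optimality under transmission costs, and Nayyar et al. [5] covered energy harvesting sensors and isotropic Gaussian vector sources. Molin and Hirche [6] gave another proof for symmetric unimodal densities, and found better asymmetric policies for bimodal ones.

Channel noise changes the picture. Gao, Akyol, and Başar [1] combined a perfect channel with an additive noise channel under affine coding. For a uniform scalar source, they improved on the best symmetric policy by rearranging its regions while keeping the usage rate of each channel. They attributed the loss to the disconnectedness of the noisy transmission region, and went on to study symmetric policies with a side channel that carries the sign of the source. With that side channel, one noisy channel, and an ordering assumption on the conditional means, they proved in [2] that a symmetric threshold is optimal for even log-concave sources. We know of no earlier result establishing global optimality of a symmetric policy in the model of [1] without the side channel.

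In this paper, we determine when an improving rearrangement exists. Consider the two channels of [1], with SNR $\gamma$ and componentwise affine coding, and an isotropic Gaussian source of any dimension. Let $r_0$ be the probability of silence. Let $L_1$ and $L_2$ be the fractions of the source energy inside the first and the second threshold. We show that the symmetric policy is optimal among all policies with the same usage rates if and only if

$$\frac{1}{L_1}+\frac{\gamma}{L_2}\le\frac{1+\gamma}{r_0}.$$

This is a special case of a criterion for any number of channels. It shows that connectedness does not decide the matter. A disconnected noisy region can be optimal for a scalar Gaussian source, whereas the connected shell is never optimal for a source uniform on a ball. For Gaussian sources and two channels, we then apply the criterion to the soft and hard constraints of [1].

The quadratic form in the criterion is a second variation, of the kind used for scalar quantizers since Fleischer [7]. The main point is that it also certifies global optimality. This follows from a sharp inequality between the second moment and the barycenter of a set. In the Gaussian case, that inequality amounts to a Lorenz ordering of central and noncentral chi-square laws. We prove the ordering by a standard data processing argument and claim no priority for it. A related effect in a capacity problem, that asymmetric quantizers win at low SNR, is due to Koch and Lapidoth [8].

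Section II formulates the problems. Sections III, IV, and V treat rate, soft, and hard constraints, respectively. Section VI gives numerical values, and Section VII concludes.

## II. PROBLEM FORMULATION

### A. System Model

The source $\{X_t\}$ is i.i.d. with values in $\mathbb R^d$. We omit the time index when discussing one stage, and write $\mathbb E[Y;A]=\mathbb E[Y\mathbf 1_A]$.

**Assumption 1.** *The source has a finite second moment and density $p_X(x)=q(|x|)$. For some $\bar\beta\in(0,\infty]$, the function $q$ is positive, continuous, and non-increasing on $[0,\bar\beta)$, and zero elsewhere.*

The sensor chooses $U\in\{0,\dots,K\}$, where $U=0$ means silence and $U=i$ means transmission over channel $i$. The decoder knows $U$, and there is no side channel. A noisy channel $i$ adds independent zero-mean noise to each component, and has SNR $\gamma_i$ per component. Put $\theta_0=1$ and $\theta_i=1/(1+\gamma_i)$, with $\theta_i=0$ for a perfect channel. We assume

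$$1=\theta_0>\theta_1>\dots>\theta_K\ge0 .$$

The *two-channel model* has $K=2$, $\theta_1=\theta=1/(1+\gamma)$, and $\theta_2=0$. For $d=1$, it is the model of [1, Section III-A].

### B. Decision Strategies

A *policy* $f$ is a possibly randomized rule that selects $U$ from $X$. Its *rates* are $r_i=\mathbb P(U=i)$, and its *centroids* are $a_i=\mathbb E[X\mid U=i]$. If $r_i=0$, then $a_i$ is arbitrary.

**Assumption 2.** *On a noisy channel $i$, each component of $X-a_i$ is scaled to meet the power constraint, transmitted, and recovered by its linear least-squares estimator. Under silence, the estimate is $a_0$.*

This is the code of [1, Assumption 3], applied to each component. The mean squared error of a component is $\theta_i$ times its conditional variance [1, Eq. (2)]. Hence the distortion is

$$D(f)=\sum_{i=0}^K\theta_i\,\mathbb E\big[|X-a_i|^2;U=i\big].\tag{1}$$

Over a horizon $T$, a *strategy* selects the policy of each stage, together with its codes, as a function of the past decisions. Assumptions 1 and 2 hold throughout.

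### C. Optimization Problems

*Rate constraint:* Given positive rates $r=(r_0,\dots,r_K)$, minimize $D(f)$ over all policies with exactly these rates. A minimizer is called *rate-optimal*.

*Soft constraint:* In the two-channel model, given costs $c_1,c_2$, minimize $J(f)=D(f)+c_1r_1+c_2r_2$. Since the source is i.i.d., this also solves the $T$-stage problem.

*Hard constraint:* In the two-channel model, minimize the expected total distortion over $T$ stages, using channel $i$ at most $N_i$ times.

## III. OPTIMIZATION PROBLEM WITH RATE CONSTRAINT

### A. The optimality criterion

For $P\in(0,1)$, let $\beta(P)$ be the radius of the centered ball of probability $P$, and define

$$M(P)=\mathbb E\big[|X|^2;|X|\le\beta(P)\big],\qquad I(P)=q(\beta(P))\operatorname{vol}\{|x|\le\beta(P)\},\qquad L(P)=P-I(P).$$

The quantity $L(P)\ge0$ is the excess mass of the ball, in the terminology of [9]. If $\rho$ is the density of $|X|$, then $I=\beta\rho(\beta)/d$. Also $M'=\beta^2$, so $M$ is strictly convex. We extend it continuously to $[0,1]$.

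Given $r$, put $P_j=r_0+\dots+r_{j-1}$ for $1\le j\le K$, and write $\beta_j,I_j,L_j$ for the values of $\beta,I,L$ at $P_j$. The *symmetric threshold-in-threshold policy* $f_r^\circ$ chooses $U<j$ exactly when $|X|\le\beta_j$. Its distortion is

$$D^\circ(r)=\theta_K\mathbb E|X|^2+\sum_{j=1}^K(\theta_{j-1}-\theta_j)M(P_j).$$

For $y\in\mathbb R^K$, set $y_0=y_{K+1}=0$ and

$$Q_r(y)=\sum_{j=1}^K\frac{\theta_{j-1}-\theta_j}{I_j}\,y_j^2-\sum_{i=0}^K\frac{\theta_i}{r_i}\,(y_{i+1}-y_i)^2 .$$

The next assumption is needed only for sufficiency.

**Assumption 3.** *Up to a scaling of the source, one of the following holds.*

*(a) $X$ is standard Gaussian in $\mathbb R^d$, for some $d\ge1$.*

*(b) $d=1$ and $p_X=e^{-V}$, where $V$ is even and $C^2$, and $V''$ is nonnegative and non-decreasing on $[0,\infty)$.*

*(c) $d=1$, $p_X(x)=\frac12e^{-|x|}$, and $r_0\ge1-e^{-1/2}$.*

Case (b) includes the densities proportional to $\exp(-|x|^\alpha)$ with $\alpha\ge2$. Its monotonicity condition is familiar from the GHS inequality [10].

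**Theorem 1.** *Let Assumptions 1 and 2 hold, and let all rates be positive.*

*(i) If $f_r^\circ$ is rate-optimal, then $Q_r$ is positive semidefinite.*

*(ii) Under Assumption 3, the converse holds. If, in addition, $Q_r$ is positive definite, then $f_r^\circ$ is the only rate-optimal policy up to null sets.*

The proof of Theorem 1 rests on the following proposition.

**Proposition 1.** *Let the source be as in Assumption 3, and let $0\le\psi\le1$ satisfy $\mathbb E\psi(X)=P\in(0,1)$. In case (c), suppose $P\ge1-e^{-1/2}$. Then*

$$\mathbb E\big[|X|^2\psi(X)\big]\ge M(P)+\frac{|\mathbb E[X\psi(X)]|^2}{I(P)}.\tag{2}$$

**PROOF.** Fix $P$ and omit it from the notation. Let $\Lambda(v)$ be the minimum of $\mathbb E[|X-v|^2\psi(X)]$ over all such $\psi$. It is attained by the indicator of the ball with center $v$ and probability $P$. In particular, $\Lambda(0)=M$. We will show that

$$\Lambda(v)\ge M+L|v|^2\qquad\text{for all }v.\tag{3}$$

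Expanding the square in the definition of $\Lambda$ then gives

$$\mathbb E[|X|^2\psi]\ge M+2v\cdot\mathbb E[X\psi]-I|v|^2,$$

and the choice $v=\mathbb E[X\psi]/I$ yields (2).

*Case (a).* Let $G_k$ and $g_k$ be the distribution function and density of $\chi^2_k$. The identities $tg_k(t)=kg_{k+2}(t)$ and $G_k-G_{k+2}=2g_{k+2}$ give

$$I=2g_{d+2}(\beta^2),\qquad L=G_{d+2}(\beta^2)=M/d.\tag{4}$$

Put $\lambda=|v|^2$. Let $S$ be chi-square with $2N$ degrees of freedom, where $N$ is Poisson with mean $\lambda/2$ and $S=0$ when $N=0$. Let $G_{k,\lambda}$ and $g_{k,\lambda}$ be the distribution function and density of the independent sum $\chi_k^2+S$. This is the noncentral chi-square law, so $|X-v|^2$ has distribution function $G_{d,\lambda}$. Differentiating the Poisson weights gives $\partial_\lambda G_{d,\lambda}=-g_{d+2,\lambda}$.

Let $t_\lambda$ solve $G_{d,\lambda}(t_\lambda)=P$. Then

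$$\Lambda=Pt_\lambda-\int_0^{t_\lambda}G_{d,\lambda}(t)\,dt,\qquad \frac{d\Lambda}{d\lambda}=G_{d+2,\lambda}(t_\lambda).$$

The function $\xi(t)=\mathbb P(t+S\le t_\lambda)$ takes values in $[0,1]$, and $\mathbb E\xi(|X|^2)=P$. Therefore

$$G_{d+2,\lambda}(t_\lambda)=\int\xi\, g_{d+2}=\frac1d\,\mathbb E\big[|X|^2\xi(|X|^2)\big]\ge\frac{\Lambda(0)}d=L.$$

Integration in $\lambda$ proves (3).

*Cases (b) and (c).* Write $p=p_X$, and take $v\ge0$ by symmetry. Let $[u,w]=[v-\ell,v+\ell]$ have probability $P$. By unimodality, $\ell\ge\beta$. Put $m(v)=\int_u^wxp(x)\,dx$. Differentiation in $v$ gives $p(u)u'=p(w)w'$ and $u'+w'=2$. It follows that

$$\Lambda'(v)=2\big(Pv-m(v)\big),\qquad m'(v)=\frac{4\ell}{1/p(u)+1/p(w)}.$$

Since $m(0)=0$, inequality (3) follows once we show $m'\le I$.

In case (b), let $A(t)=\frac12\big(V(v+t)+V(v-t)\big)$. Since $V''$ is even and non-decreasing on $[0,\infty)$,

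$$A'(t)=\frac12\int_{v-t}^{v+t}V''\ge\frac12\int_{-t}^{t}V''=V'(t),\qquad t\ge0 .$$

Applying the arithmetic-geometric mean inequality to both factors below, we obtain

$$\begin{aligned}\frac P{m'(v)}&=\frac1\ell\int_0^\ell\frac{p(v+t)+p(v-t)}2\cdot\frac{1/p(u)+1/p(w)}2\,dt\\&\ge\frac1\ell\int_0^\ell e^{A(\ell)-A(t)}dt\ \ge\ \int_0^1e^{V(\ell)-V(\ell t)}dt.\end{aligned}$$

The last integral is non-decreasing in $\ell$, because $V'(\ell)\ge tV'(\ell t)$. At $\ell=\beta$ it equals $P/I$. Hence $m'\le I$.

In case (c), we have $\beta\ge1/2$ and $I=\beta e^{-\beta}$. If $u\le0$, the probability constraint reads $e^{u}+e^{-w}=2e^{-\beta}$. This gives

$$m'(v)=\ell e^{\beta-2\ell}\le\beta e^{-\beta},\tag{5}$$

since $\ell e^{-2\ell}$ decreases on $[1/2,\infty)$. If $u>0$, then $P<1/2$ and so $\beta<1$. In this case,

$$m'(v)\le\frac{2\ell}{1+e^{2\ell}}\le\frac3{10}<\frac12e^{-1/2}\le\beta e^{-\beta}.$$

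The second inequality holds because $\min_t(1+e^t-\frac{10}3t)=\frac{13}3-\frac{10}3\log\frac{10}3>0$. $\square$

To prove Theorem 1, we apply (2) to each of the nested events $\{U<j\}$. Slightly displaced balls attain (2) to second order, so the resulting condition is also necessary.

**Proof of Theorem 1.** Let $f$ have rates $r$, and put $m_j=\mathbb E[X;U<j]$. Then $m_0=m_{K+1}=0$ and $r_ia_i=m_{i+1}-m_i$. Summation by parts in (1) gives

$$D(f)-D^\circ(r)=\sum_{j=1}^K(\theta_{j-1}-\theta_j)\Big(\mathbb E\big[|X|^2;U<j\big]-M(P_j)\Big)-\sum_{i=0}^K\frac{\theta_i}{r_i}|m_{i+1}-m_i|^2.\tag{6}$$

(ii) Apply Proposition 1 with $\psi(x)=\mathbb P(U<j\mid X=x)$. With superscripts denoting coordinates, we get

$$D(f)-D^\circ(r)\ge\sum_{k=1}^dQ_r\big(m_1^{(k)},\dots,m_K^{(k)}\big)\ge0 .$$

Suppose that $Q_r$ is positive definite and $D(f)=D^\circ(r)$. Then all $m_j$ vanish, and (6) gives $\mathbb E[|X|^2;U<j]=M(P_j)$ for every $j$. Thus the nonnegative variable $(|X|^2-\beta_j^2)(\mathbf 1_{\{U<j\}}-\mathbf 1_{\{|X|\le\beta_j\}})$ has mean zero, and $f=f_r^\circ$ almost surely.

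(i) Fix $y\in\mathbb R^K$ and a unit vector $e$. Let $\mathcal B_j$ be the ball of probability $P_j$ centered at $v_j=\varepsilon y_je/I_j$. For small $\varepsilon$, its radius is $\beta_j+\eta_j$ with $|\eta_j|\le|v_j|$. The balls are therefore nested, and the rule $\{U<j\}=\{X\in\mathcal B_j\}$ defines a policy $f$ with rates $r$.

In the direction of a unit vector $\omega$, the boundary of $\mathcal B_j$ lies at distance $\beta_j+\delta_j(\omega)$ from the origin, where

$$\delta_j(\omega)=\eta_j+v_j\cdot\omega+O(\varepsilon^2).$$

Write $\langle\cdot\rangle$ for the average over $\omega$. The probability constraint gives $\rho(\beta_j)\langle\delta_j\rangle=o(\varepsilon)$, so $\eta_j=o(\varepsilon)$. Integration in polar coordinates now yields

$$m_j=\beta_j\rho(\beta_j)\langle\delta_j\omega\rangle+o(\varepsilon)=I_jv_j+o(\varepsilon),$$

$$\mathbb E\big[|X|^2;U<j\big]-M(P_j)=\Big\langle\int_{\beta_j}^{\beta_j+\delta_j}(t^2-\beta_j^2)\rho(t)\,dt\Big\rangle=I_j|v_j|^2+o(\varepsilon^2).$$

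By (6), $D(f)-D^\circ(r)=\varepsilon^2Q_r(y)+o(\varepsilon^2)$. Rate-optimality of $f_r^\circ$ thus forces $Q_r(y)\ge0$. $\square$

### B. The critical SNR

For the two-channel model, define

$$\gamma^*(r)=\frac{L_2\,(r_0-L_1)}{L_1\,(L_2-r_0)}=\frac{L_2\,I_1}{L_1\,(r_1-I_2)}\tag{7}$$

if $L_1>0$ and $L_2>r_0$, and $\gamma^*(r)=\infty$ otherwise. We allow $r_2=0$, which is the case of a single noisy channel, by setting $I_2=0$ and $L_2=1$.

**Corollary 1.** *Consider the two-channel model under Assumptions 1–3, with $r_0,r_1>0$. Then $f_r^\circ$ is rate-optimal if and only if $\gamma\ge\gamma^*(r)$. Necessity does not require Assumption 3.*

**PROOF.** If $r_2>0$, then

$$\frac{Q_r(y)}\theta=\Big(\frac\gamma{I_1}-\frac{1+\gamma}{r_0}\Big)y_1^2+\frac{y_2^2}{I_2}-\frac{(y_2-y_1)^2}{r_1}.$$

When $r_1\le I_2$ and $y_1\ne0$, this is unbounded below in $y_2$. When $r_1>I_2$, the minimum of the last two terms over $y_2$ is $-y_1^2/(r_1-I_2)$. Hence $Q_r$ is positive semidefinite exactly when

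$$r_1>I_2\quad\text{and}\quad\gamma\Big(\frac1{I_1}-\frac1{r_0}\Big)\ge\frac1{r_0}+\frac1{r_1-I_2}.$$

If $r_2=0$, the form for $K=1$ gives the same condition with $I_2=0$. Substituting $I_1=r_0-L_1$ and $r_1-I_2=L_2-r_0$ gives $\gamma\ge\gamma^*(r)$, and Theorem 1 applies. $\square$

**Remark 1.** For a Gaussian source, (4) identifies $L_j$ with a fraction of the source energy, which gives the inequality in Section I. With a single noisy channel, the condition becomes

$$\theta\,\mathbb E\big[|X|^2\,\big|\,|X|>\beta_1\big]\le\mathbb E\big[|X|^2\,\big|\,|X|\le\beta_1\big].$$

Thus the symmetric policy is rate-optimal exactly when its mean squared error after a transmission is no larger than its mean squared error after silence.

**Remark 2.** For a source uniform on a ball, $L\equiv0$, so $\gamma^*\equiv\infty$. The counterexample of [1] therefore persists in every dimension, although the noisy region is connected for $d\ge2$.

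**Remark 3.** The constant in Assumption 3(c) cannot be lowered. Take a Laplace source with $\beta_1<1/2$, a single noisy channel, and $\gamma=\gamma^*(r)$, so that $Q_r\equiv0$. For small $v>0$ we have $\beta_1<\ell<1/2$, and the inequality in (5) is strictly reversed. The displaced interval then violates (3), and hence (2). By (6), using it as the silence region improves on $f_r^\circ$.

## IV. OPTIMIZATION PROBLEM WITH SOFT CONSTRAINT

In Sections IV and V, we consider the two-channel model with a standard Gaussian source in $\mathbb R^d$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. We use two standard consequences of Stirling's formula:

$$\sup_tg_k(t)\le C/\sqrt k\quad(k\ge2),\qquad\sqrt{2k}\,g_k\big(k+x\sqrt{2k}\big)\to\varphi(x)\ \text{ locally uniformly}.\tag{8}$$

Together with (4), they give, locally uniformly in $P\in(0,1)$,

$$I(P)\sim\sqrt{2/d}\;\varphi(\Phi^{-1}(P))\qquad(d\to\infty).\tag{9}$$

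### A. Conditions for global optimality

We assume

$$c_1>0,\qquad\Delta:=\gamma c_2-(1+\gamma)c_1>0 .$$

An even policy has zero centroids. As in [1, Corollary 1], the best even policy therefore selects the smallest of $|x|^2$, $c_1+\theta|x|^2$, and $c_2$. It is the threshold-in-threshold policy with

$$\beta_1^2=\frac{c_1}{1-\theta}=c_2-\frac\Delta\gamma,\qquad\beta_2^2=\frac{c_2-c_1}\theta=c_2+\Delta.\tag{10}$$

Denote this policy by $f^\circ$, its rates by $r$, and its cost by $J^\circ$. Every positive rate vector arises from exactly one such pair of costs.

A competing policy may now have different rates $r'$, with cumulative rates $P_1',P_2'$. Define

$$B_j(P)=M(P)-M(P_j)-\beta_j^2(P-P_j)\ge0,$$

$$\mathcal N=\big\{r':\ \gamma B_1(P_1')+B_2(P_2')\le\min(d,2)\big\}.$$

**Theorem 2.** *Consider the two-channel model with a standard Gaussian source under Assumption 2, with $c_1>0$ and $\Delta>0$.*

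*(i) If $f^\circ$ minimizes $J$, then $\gamma\ge\gamma^*(r)$.*

*(ii) Every policy with $J(f)\le J^\circ$ has its rates in $\mathcal N$.*

*(iii) If $r_0',r_1'>0$ and $\gamma\ge\gamma^*(r')$ for all $r'\in\mathcal N$, then $f^\circ$ minimizes $J$.*

**PROOF.** A minimizer of $J$ is rate-optimal, so (i) follows from Corollary 1.

Let $f$ have rates $r'$. Substitution of (10) gives

$$J(f^\circ_{r'})-J^\circ=\theta\big(\gamma B_1(P_1')+B_2(P_2')\big)\ge0.\tag{11}$$

By (1),

$$D(f)=(1-\theta)\mathbb E\big[|X-a_0|^2;U=0\big]+\theta\,\mathbb E\big[|X|^2;U<2\big]-\theta\big(r_0'|a_0|^2+r_1'|a_1|^2\big).$$

By (3), the two expectations are at least $M(P_1')$ and $M(P_2')$. (This is immediate when $P_j'\in\{0,1\}$.) Let $\Pi$ be the orthogonal projection onto the span of $a_0,a_1$. Jensen's inequality gives

$$r_0'|a_0|^2+r_1'|a_1|^2\le\mathbb E|\Pi X|^2\le\min(d,2).\tag{12}$$

Hence $J(f)\ge J(f_{r'}^\circ)-\theta\min(d,2)$, which proves (ii) by (11).

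For (iii), suppose $J(f)<J^\circ$. Then $r'\in\mathcal N$, so Corollary 1 and (11) give $J(f)\ge J(f^\circ_{r'})\ge J^\circ$, a contradiction. $\square$

**Corollary 2.** *In the setting of Theorem 2, with the costs determined by (10), $f^\circ$ minimizes $J$ in each of the following cases:*

*(i) $d$ and $\beta_1$ are fixed, and $\gamma$ and $\beta_2$ are sufficiently large;*

*(ii) $\gamma>0$ and the positive rates $r$ are fixed, and $d$ is sufficiently large.*

**PROOF.** (i) On $\mathcal N$ we have $B_1(P_1')\le2/\gamma$. Since $0\le M\le d$, we also have $P_2'\ge P_2-(d+2)/\beta_2^2$. Thus $(P_1',P_2')\to(P_1,1)$ uniformly on $\mathcal N$. The function $\gamma^*$ is finite and continuous near this point, so Theorem 2(iii) applies.

(ii) We have $M''(P)=1/g_d(\beta(P)^2)\ge\sqrt d/C$ by (8). Therefore

$$|P_j'-P_j|=O(d^{-1/4})\quad\text{on }\mathcal N,\tag{13}$$

with a constant depending only on $\gamma$. By (7) and (9), $\gamma^*=O(d^{-1/2})$ uniformly on $\mathcal N$, and Theorem 2(iii) applies again. $\square$

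For $d=1$, part (i) shows that the policy of [1, Corollary 1] is globally optimal on a nonempty open set of parameters, with no side channel.

### B. The sharp boundary in high dimension

In Corollary 2(ii), $\Delta$ has order $\sqrt d$. The symmetric policy, however, starts to use the noisy channel as soon as $\Delta>0$. We now show that the transition to global optimality occurs at a bounded value of $\Delta$. For a standard normal variable $Z$, define

$$h_\Delta(s)=\mathbb E\big[(\Delta+2sZ-s^2)_+^2\big],\qquad\Delta^*=\inf\{\Delta>0:\ h_\Delta(s)\le\Delta^2\text{ for all }s\ge0\}.$$

**Theorem 3.** *Consider the two-channel model with a standard Gaussian source under Assumption 2. Fix $\gamma>0$, $z\in\mathbb R$, and $\Delta>0$, and let*

$$c_2=d+z\sqrt{2d},\qquad c_1=\frac{\gamma c_2-\Delta}{1+\gamma}.$$

*If $\Delta>\Delta^*$, then $f^\circ$ minimizes $J$ for all large $d$. If $\Delta<\Delta^*$, then $f^\circ$ is strictly suboptimal for all large $d$.*

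The boundary depends on neither $\gamma$ nor $z$. We first record its properties.

**Proposition 2.** *We have $2<\Delta^*\le4$. If $\Delta>\Delta^*$, then $h_\Delta(s)<\Delta^2$ for all $s>0$.*

**PROOF.** Let $W=\Delta+2sZ-s^2$ with $s>0$. The derivative of $\sqrt{h_\Delta(s)}-\Delta$ with respect to $\Delta$ is $\mathbb EW_+/(\mathbb EW_+^2)^{1/2}-1<0$. This proves the last assertion.

The inequality $W_+\le\Delta e^{W/\Delta-1}$ gives

$$h_\Delta(s)\le\Delta^2\exp\big(8s^2/\Delta^2-2s^2/\Delta\big),$$

so $\Delta^*\le4$. At $\Delta=2$, we have $\mathbb EW^2=4+s^4$, while $\mathbb E[W^2;W<0]=o(s^4)$ as $s\to0$. Hence $h_2(s)>4$ for some $s>0$. Continuity and the monotonicity above give $\Delta^*>2$. $\square$

In the proof of Theorem 3, a limit calculation decides whether policies with well-separated centroids can win. Corollary 1 then excludes the remaining competitors.

**Proof of Theorem 3.** For $a,b\in\mathbb R^d$, put

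$$F(a,b)=\mathbb E\min\{|X-a|^2,\ c_1+\theta|X-b|^2,\ c_2\},$$

and let $f_{a,b}$ be the policy that selects the smallest term. Centroids minimize conditional squared errors, so $J(f_{a,b})\le F(a,b)$. Every policy $f$ satisfies $J(f)\ge F(a_0,a_1)$, and $J^\circ=F(0,0)$.

*Step 1: a limit formula.* Write $b-a=se$ with $s\ge0$ and $|e|=1$. Put

$$R=|X-a|^2,\quad Y=e\cdot(X-a),\quad W=\Delta+2sY-s^2,\quad\tau(y)=\max\{\theta y,-(1-\theta)y\}.$$

Since $(1-\theta)c_2-c_1=\theta\Delta$, we have $F(a,b)=F_0(a)-H(a,b)$, where

$$F_0(a)=\mathbb E\min\{R,c_2\},\qquad H(a,b)=\mathbb E\big(\theta W-\tau(R-c_2)\big)_+ .$$

Up to a null set, $f_{a,b}$ uses the noisy channel exactly when $\tau(R-c_2)<\theta W$.

Let $\epsilon_d=\varphi(z)/\sqrt{2d}$. The variable $R-Y^2$ is independent of $Y$. It is noncentral chi-square, with $d-1$ degrees of freedom and noncentrality at most $|a|^2$. Call its density $\tilde g$. By (8) and the Poisson mixture representation, $\tilde g\le C'\epsilon_d$ for all $a$. If $a\to0$, then also $\tilde g(c_2+y)/\epsilon_d\to1$ locally uniformly in $y$. Now

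$$H(a,b)=\mathbb E\int(\theta W-\tau(y))_+\,\tilde g(c_2+y-Y^2)\,dy,$$

and $W\le\Delta+Y^2$ for every $s$. The tent $y\mapsto(\theta W-\tau(y))_+$ has area $W_+^2/(2\gamma)$ and base $W_+/(1-\theta)$. Hence $H(a,b)=O(\epsilon_d)$ for bounded $a$, uniformly in $b$.

Suppose now that $a\to0$ and $s\to s_\infty\in[0,\infty]$. Since $Y$ has the law of $Z-e\cdot a$, dominated convergence gives

$$\frac{H(a,b)}{\epsilon_d}\to\frac{h_\Delta(s_\infty)}{2\gamma},\qquad\text{where }h_\Delta(\infty):=0.\tag{14}$$

If $s_\infty=0$, the same argument shows that the noisy rate $r_1'$ of $f_{a,b}$ satisfies

$$r_1'/\epsilon_d\to\Delta/(1-\theta).\tag{15}$$

*Step 2: the case $\Delta<\Delta^*$.* Choose $s$ with $h_\Delta(s)>\Delta^2=h_\Delta(0)$. By (14), $J(f_{0,se})\le F(0,se)<F(0,0)$ for all large $d$.

*Step 3: the case $\Delta>\Delta^*$.* Suppose that, for infinitely many $d$, some policy has cost less than $J^\circ$. Let $a=a_0$ and $b=a_1$ be its centroids, so that $F(a,b)<F(0,0)$. By (10), $P_1,P_2\to\Phi(z)$. By Theorem 2(ii) and (13), the silence rate of the competing policy also tends to $\Phi(z)$. Thus $a$ is bounded, by (12).

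Put $\kappa=1+|a|^2/d$ and $P=\mathbb P(R\le c_2)$. From (3) and (4),

$$F_0(a)\ge\kappa M(P)+c_2(1-P)\ge\mathbb E\min\{\kappa|X|^2,c_2\}.$$

Since $c_2/\kappa=c_2-O(1)$, it follows that

$$H(a,b)-H(0,0)>F_0(a)-F_0(0)\ge|a|^2G_{d+2}(c_2/\kappa)=|a|^2\big(\Phi(z)+o(1)\big).$$

The left side is $O(\epsilon_d)$, so $a\to0$. Moreover, $H(a,b)>H(0,0)$. Pass to a subsequence along which $s\to s_\infty\in[0,\infty]$. Then (14) gives $h_\Delta(s_\infty)\ge\Delta^2$, and Proposition 2 forces $s_\infty=0$.

The policy $f_{a,b}$ also has cost less than $J^\circ$. Its rates $r'$ therefore lie in $\mathcal N$, and $P_1',P_2'\to\Phi(z)$. By (9), $I(P_j')/\epsilon_d\to2$. Using (7), (15), and $\Delta>2$, we obtain

$$\gamma^*(r')\to\frac{2}{\Delta(1+\gamma)/\gamma-2}<\gamma.\tag{16}$$

For large $d$, Corollary 1 and (11) now give $J(f_{a,b})\ge J(f_{r'}^\circ)\ge J^\circ$, a contradiction. $\square$

**Remark 4.** The limit (16) also holds for the rates of $f^\circ$ itself whenever $\Delta>2$. So for $2<\Delta<\Delta^*$ and large $d$, the policy $f^\circ$ is rate-optimal but does not minimize $J$. In particular, the converse of Theorem 2(i) is false.

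## V. OPTIMIZATION PROBLEM WITH HARD CONSTRAINT

Fix positive rates $r$, and let $N_i=\lfloor r_iT\rfloor$ for $i=1,2$. Let $D_T$ be the infimum of the expected distortion per stage over all feasible strategies. Let $D_T^{\rm sym}$ be the infimum over feasible strategies that use only even policies.

**Theorem 4.** *Consider the two-channel model with a standard Gaussian source under Assumption 2. As $T\to\infty$, the following hold.*

*(i) $D_T^{\rm sym}\to D^\circ(r)$.*

*(ii) If $\gamma<\gamma^*(r)$, then $\limsup D_T<D^\circ(r)$.*

*(iii) If $f_r^\circ$ minimizes $J$ for the costs determined by (10), then $D_T\to D^\circ(r)$. For fixed $\gamma$ and $r$, this is the case in every sufficiently large dimension.*

**PROOF.** Let $f$ have rates $r$. Apply it until one budget is exhausted, and remain silent afterwards. By the law of large numbers, the expected number of stages left at that moment is $o(T)$, and each has distortion $d$. This strategy thus has distortion at most $D(f)+o(1)$ per stage. Taking $f=f_r^\circ$ gives the upper bounds in (i) and (iii). Taking an improving policy from Corollary 1 gives (ii).

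For the lower bounds, use the costs determined by (10). Given the past decisions, the policy of each stage satisfies $J\ge J^\circ$. This holds for even policies in (i), and for all policies in (iii). Summing over the stages and using the budgets, we find that the expected total distortion is at least

$$TJ^\circ-c_1N_1-c_2N_2\ge TD^\circ(r).$$

The last assertion of (iii) is Corollary 2(ii). $\square$

## VI. NUMERICAL RESULTS

Table I lists rounded values of (7) for a sensor that is silent half of the time. None of the values in this section is used in a proof.

**TABLE I.** Critical SNR $\gamma^*(r)$ for $r_0=0.5$

| Source | $r_2=0$ | $r_2=0.1$ | $r_2=0.2$ |
|---|---|---|---|
| Gaussian, $d=1$ | 12.0 | 55.5 | $\infty$ |
| Gaussian, $d=2$ | 4.52 | 8.91 | $\infty$ |
| Gaussian, $d=10$ | 1.06 | 1.39 | 2.17 |
| Laplace, $d=1$ | 4.52 | 8.91 | $\infty$ |

The second and fourth rows agree because both sources have $I(P)=-(1-P)\log(1-P)$. Moving traffic from the noisy channel to the perfect one raises the critical SNR, and eventually no SNR suffices.

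For a scalar Gaussian source, the minimum of $\gamma^*$ over all rates is numerically about $6.05$, or $7.8$ dB. Below this minimum, Theorem 2(i) rules out every symmetric policy that uses all three options, whatever the costs. The constant in Theorem 3 is numerically $\Delta^*\approx2.15$.

## VII. CONCLUSIONS

Under componentwise affine coding and prescribed usage rates, we have characterized global optimality of symmetric threshold-in-threshold scheduling for the sources in Assumption 3. For these sources, the policy can be improved at the same rates exactly when it can be improved by slightly displacing its threshold balls. For Gaussian sources and two channels, the criterion also gives conditions for optimality under costs, their sharp high-dimensional boundary, and the corresponding long-horizon statements under budgets.

Several questions remain open. Under costs in a fixed dimension, the necessary and the sufficient conditions of Theorem 2 do not coincide, and Theorem 3 does not decide the case $\Delta=\Delta^*$. For $d\ge2$, encoders that mix components could exploit anisotropic regions, and we do not know whether the same critical SNR applies to them. Nonlinear codes and Markov sources also lie outside the present analysis.
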